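# Norms for which the total least squares estimator is consistent in the linear errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total least squares (TLS) estimator remains consistent when the Frobenius norm in its definition is replaced by any unitarily invariant norm. This paper studies the converse question: what does consistency force upon the norm? We characterize the consistent norms in a class that contains the usual entrywise, operator and Schatten norms. With one response, consistency for a single bounded design, however strong, forces the estimator to coincide with TLS on every data set. With several responses there are other consistent estimators, and one of them has exact rate $m^{-1/4}$ in a Gaussian model. A converse of the Eckart–Young–Mirsky theorem identifies the norms that reproduce TLS. Entrywise $\ell_q$ norms with $q\ne2,\infty$ fail for every symmetric error density with a finite $q$th moment. For the maximum norm we find the sharp growth condition on the design.

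## 1 Introduction

In the functional linear errors-in-variables model one observes

$$a_i=a_i^0+\tilde a_i,\qquad b_i=X_0^\top a_i^0+\tilde b_i,\qquad i=1,\dots,m. \tag{1}$$

The vectors $a_i^0\in\mathbb R^n$ are nonrandom and unknown, and the $n\times d$ matrix $X_0$ is to be estimated. TLS finds the smallest correction, in the Frobenius norm, that lowers the rank of the data matrix to $n$.

Its consistency was proved by Gleser [4], Gallo [3], and Kukush and Van Huffel [6]. Aishima [1] gives a later extension to collinear designs. Shklyar [11] needs only moment bounds and growth of the smallest eigenvalue of the design. He also shows that these conditions suffice for every minimizer of every unitarily invariant norm. That TLS is one of those minimizers goes back to Mirsky [8]; see also Pešta [10]. The paper [11] ends by asking whether its results extend to non-invariant norms such as the maximum absolute entry.

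Other criteria have been studied under special error laws. Zamar [12] treats orthogonal regression M-estimators under spherical errors. Hladík, Černý and Antoch [5] prove consistency for the maximum norm when the errors are bounded and, roughly speaking, come close to the vertices of a cube. For computation in entrywise norms see Osborne and Watson [9].

We ask which norms give a consistent estimator when, as in [11], the shape of the error law is unknown. We know of no earlier characterization. The answer involves a property that we call *balance*, which is weaker than unitary invariance. It leaves only the TLS estimator if $d=1$, and it admits new estimators if $d\ge2$. Thus the theorems of [11] extend to some non-invariant norms, although not to the maximum norm.

Section 2 defines the estimator and the classes of norms, and Section 3 recalls what is used from [11]. The results are stated in Section 4, and the main proof is sketched in Section 5. Sections 6 and 7 contain auxiliary statements. The remaining proofs are in the appendix (Section 8).

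### Notations

Throughout, $p=n+d$ and $m\ge p$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_q$ for the entrywise $\ell_q$ norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The $e_j$ are standard basis vectors, $\mathbf 1$ is a vector of ones, and $M^{[k]}$ is a stack of $k$ copies of $M$.

A *frame* is a matrix with $d$ orthonormal columns. Frames denoted by $V$ are $p\times d$, and frames denoted by $J$ are $m\times d$. The largest sine of the canonical angles between two column spaces is $\|\sin\angle(\cdot,\cdot)\|$. "Eventually" means almost surely for all large $m$.

## 2 The model and the estimator

### 2.1 Statistical model

Write (1) as

$$C=(A,\ B)=C_0+\widetilde C,\qquad C_0=(A_0,\ A_0X_0).$$

The rows $\tilde c_i$ of $\widetilde C$ are independent and centered. Unless stated otherwise, their covariance matrix is $I$.

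Put $\lambda_m=\lambda_{\min}(A_0^\top A_0)$ and $X_{\rm ext}=\binom{X}{-I}$. Let $V_0$ be a frame with the same span as $\binom{X_0}{-I}$. The design is *bounded* if there is $\rho>0$ with $\|a_i^0\|\le\rho$ for all $i$.

### 2.2 Minimum-norm estimator

Let $N=(N_m)$ be a sequence of norms on $\mathbb R^{m\times p}$. We often omit the index. An *$N$-estimator* $\widehat X$ is obtained by solving

$$N(\Delta)\to\min,\qquad \operatorname{rk}(C-\Delta)\le n, \tag{2}$$

and then $(C-\Delta)\widehat X_{\rm ext}=0$. The Frobenius norm gives TLS.

For a frame $V$, define the quotient norm on $\mathbb R^{m\times d}$ by

$$\Phi(V,Y)=\min\{N(\Delta):\Delta V=Y\}.$$

For orthogonal $O$ we have $\Phi(VO,YO)=\Phi(V,Y)$. If $\Delta V=Y$, then

$$\Delta'=\Delta+\bigl(Y'-Y+\Delta(V-V')\bigr)V'^\top \tag{3}$$

satisfies $\Delta'V'=Y'$. Hence $\Phi$ is locally Lipschitz for fixed $m$.

The minimum in (2) equals $Q_*=\min_V\Phi(V,CV)$. A minimizing frame is called a *solution*. A sequence of frames with $\Phi(V_m,CV_m)/Q_*\to1$ is an *approximate solution*. If $V$ has the same span as $X_{\rm ext}$, put

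$$Q(X;C)=\Phi(V,CV)=\min\{N(\Delta):(C-\Delta)X_{\rm ext}=0\}.$$

Such frames are dense among all frames. The $N$-estimators are the matrices with $Q(\widehat X;C)=Q_*$.

We call $N$ *biased at $X_0$* if there is a nonrandom $\eta>0$ such that, eventually,

$$Q(X;C)>(1+\eta)Q_*\quad\text{whenever }\|X-X_0\|\le\eta .$$

In that case no exact or approximate solution is consistent.

### 2.3 Regular and balanced norms

**Definition 2.1.** $N$ is *regular* if the following hold after each $N_m$ is multiplied by a suitable positive constant.

- **(N1)** $N_m$ is invariant under permutations and sign changes of rows.
- **(N2)** $N_{km}(\Delta^{[k]})=N_m(\Delta)$.
- **(N3)** $N_m(\Delta M)\le L\|M\|N_m(\Delta)$ for all $p\times p$ matrices $M$, with $L$ independent of $m$.

The first two conditions make the estimator insensitive to reordering, negating or replicating the equations. The third says that the columns are measured in comparable norms. Entrywise norms, $\ell_s\to\ell_q$ operator norms, Schatten norms and Ky Fan norms are regular.

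**Definition 2.2.** $N$ is *balanced* if, for each $m$, the value $\Phi(V,J)=\gamma_m$ is the same for all frames $V$ and $J$.

A balanced $N$ is *strictly balanced* if, for all $R,t>0$,

$$\inf\ \Phi(V,Y)/\gamma_m>1 .$$

Here the infimum is over all $m$, all $V$, and all $Y$ with $\sigma_d(Y)\ge1$, $\sigma_1(Y)\ge1+t$ and rows of length at most $R/\sqrt m$.

A balanced $N$ is *uniformly balanced* if there is $\kappa\in(0,1]$ such that, for all $m,V,Y$,

$$\Phi(V,Y)^2/\gamma_m^2\ge(1-\kappa)\sigma_d(Y)^2+\kappa\,\sigma_1(Y)^2. \tag{4}$$

Uniform balance implies strict balance. For $d=1$ the three notions coincide. We will use the elementary inequality

$$(a+\delta(b-a))^2\ge(1-\delta^2)a^2+\delta^2b^2,\qquad 0\le a\le b,\quad 0\le\delta\le1. \tag{5}$$

**Example 2.1.** A unitarily invariant norm has $\Phi(V,Y)=N(YV^\top)\ge\gamma_m\sum_j\sigma_j(Y)/d$. By (5), it is uniformly balanced with $\kappa=d^{-2}$.

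**Example 2.2.** Let

$$N(\Delta)=\max\Bigl\{\|\Delta\|_F/\sqrt d,\ \max_j\|\Delta e_j\|\Bigr\}. \tag{6}$$

This norm is regular, and $\|Y\|_F/\sqrt d\le\Phi(V,Y)\le N(YV^\top)\le\|Y\|$. So it is uniformly balanced with $\kappa=1/d$.

**Example 2.3.** Let $d\ge2$ and $N(\Delta)=\max\{\|\Delta'\|,\|\Delta''\|/2\}$, where $\Delta'$ consists of the first $n+1$ columns and $\Delta''$ of the others. Every $d$-dimensional subspace meets $\operatorname{span}(e_1,\dots,e_{n+1})$ nontrivially, so $N$ is balanced with $\gamma_m=1$. It is not strictly balanced: take $V=\binom0I$ and $Y=J\operatorname{diag}(1,2,\dots,2)$.

## 3 Known consistency results

Suppose that $\sup_i\mathbb E\|\tilde c_i\|^{2r}<\infty$, and consider three conditions:

- **(C1)** $1\le r\le2$ and $m^{-1/r}\lambda_m\to\infty$;
- **(C2)** $r\ge2$ and $\sum_{m\ge m_0}(\sqrt m/\lambda_m)^r<\infty$ for some $m_0$;
- **(C3)** $1\le r\le2$ and $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$ for some $m_0$.

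**Theorem 3.1** (Shklyar [11], Theorems 3.5–3.7 and 4.2, Remark 4.2.1). *Let $N$ be unitarily invariant. Under (C1), an $N$-estimator exists with probability tending to one, and every $N$-estimator converges to $X_0$ in probability. Under (C2) or (C3), one exists eventually and the convergence is almost sure.*

We need one ingredient of its proof. Put $H=C_0^\top C_0+\lambda_mI$ and

$$\epsilon=\|H^{-1/2}(C^\top C-C_0^\top C_0-mI)H^{-1/2}\|.$$

**Theorem 3.2** ([11], Section 8.3). *We have $\epsilon\to0$ in probability under (C1), and almost surely under (C2) or (C3).*

Eigenvalue interlacing gives $\|C_0u\|^2\ge\lambda_m\operatorname{dist}(u,\operatorname{span}V_0)^2$. For unit vectors $u$, the definition of $\epsilon$ gives

$$\bigl|\|Cu\|^2-m-\|C_0u\|^2\bigr|\le\epsilon(\|C_0u\|^2+\lambda_m).$$

Thus, if $\epsilon<1$ and $s=\|\sin\angle(V,V_0)\|$, then

$$\begin{aligned}
\sigma_d(CV)^2&\ge m-\epsilon\lambda_m,\\
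\sigma_1(CV)^2&\ge m-\epsilon\lambda_m+(1-\epsilon)\lambda_ms^2,\\
\sigma_1(CV_0)^2&\le m+\epsilon\lambda_m .
\end{aligned} \tag{7}$$

## 4 Characterization of the norms

### 4.1 Consistency

**Theorem 4.1.** *Let $N$ be regular and not balanced, and fix any bounded design. Then there are $X_0$ and i.i.d. bounded symmetric errors with covariance $I$ for which $N$ is biased at $X_0$.*

**Theorem 4.2.** *Let $N$ be uniformly balanced, not necessarily regular. If $\epsilon<1$, every solution $V$ satisfies*

$$\|\sin\angle(V,V_0)\|^2\le\frac{2\epsilon}{\kappa(1-\epsilon)} .$$

*All conclusions of Theorem 3.1 hold for $N$.*

**Theorem 4.3.** *Let $N$ be regular. Suppose that $d=1$, or that the $N_m$ are uniformly convex with a modulus independent of $m$. Fix a bounded design with $\lambda_m/\sqrt m\to\infty$. The following are equivalent.*

1. *For this design, every $X_0$, and all i.i.d. bounded symmetric errors with covariance $I$, some $N$-estimator is weakly consistent.*
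2. *$N$ is balanced.*
3. *All conclusions of Theorem 3.1 hold for $N$.*

*If $d=1$, they are also equivalent to the following.*

4. *For every $m$ and $C$, the $N$-estimators are exactly the TLS estimators.*

For the remaining regular norms there is an exact criterion in terms of approximate solutions. It concerns the implicit model, in which (1) holds after some permutation of the $p$ variables. The span of $V_0$ can then be any $d$-dimensional subspace.

**Theorem 4.4.** *A regular $N$ is strictly balanced if and only if it has the following property. In every implicit model with i.i.d. bounded errors, a bounded design and $\liminf\lambda_m/m>0$, almost surely every approximate solution satisfies $\|\sin\angle(V_m,V_0)\|\to0$.*

### 4.2 Estimators other than TLS

The next theorem concerns one sample size and assumes no regularity.

**Theorem 4.5.** *For a norm $N$ on $\mathbb R^{m\times p}$, the following are equivalent.*

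1. *Whenever $\sigma_n(C)>\sigma_{n+1}(C)$, the last $d$ right singular vectors of $C$ form a solution.*
2. *There is a unitarily invariant norm $\phi$ on $\mathbb R^{m\times d}$ such that $\Phi(V,Y)=\phi(Y)$ for all $V,Y$.*

For $d=1$, condition 2 is balance. For $d\ge2$ it is stronger, and the difference shows in the rate of convergence.

**Theorem 4.6.** *Let $d\ge2$, $X_0=0$, and let the errors be standard Gaussian. Let the design be bounded, with $A_0^\top A_0/m$ converging to a nonsingular matrix. For the norm (6), every $N$-estimator satisfies*

$$\|\widehat X\|=O_P(m^{-1/4}),\qquad 1/\|\widehat X\|=O_P(m^{1/4}).$$

In the same model, TLS has error $O_P(m^{-1/2})$ [4].

### 4.3 Entrywise norms

For these norms we do not have to choose an unfavorable error law.

**Theorem 4.7.** *Let $N=|\cdot|_q$, where $1\le q<\infty$ and $q\ne2$. Let the errors be i.i.d. with any even density and a finite $q$th moment; no covariance condition is imposed. Then there is a set of $X_0$ of positive Lebesgue measure at which $N$ is biased for every bounded design.*

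**Theorem 4.8.** *Let $N=|\cdot|_\infty$ and $r\ge1$.*

1. *If $\sup_i\mathbb E\|\tilde c_i\|^{2r}<\infty$ and $m^{-1-1/r}\lambda_m\to\infty$, every $N$-estimator is weakly consistent.*
2. *For every $K$ there is a model with this moment condition and $\liminf m^{-1-1/r}\lambda_m\ge K$ in which no $N$-estimator is weakly consistent.*
3. *Let $d=1$, let the design be bounded, and let the errors be standard Gaussian. Then the absolute value of every coordinate of $\widehat X$ tends to $1$ almost surely, whatever $X_0$ is.*

Compared with (C1), the maximum norm needs $\lambda_m$ to be larger by a factor of $m$.

## 5 Sketch of the proof of Theorem 4.1

A regular norm is either comparable to the maximum norm or insensitive to bounded changes in a small fraction of the rows. In the first case, rare large errors cause bias.

In the second case, the criterion computed from pure noise has a limit $\psi(X)$. The true regressors change the criterion at $X$ by $O(\|X-X_0\|)$, with a constant that may be very large. Since the norm need not be smooth, this term could create a minimum at $X_0$.

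It cannot do so if the errors have an even density. A Metropolis step absorbs the regressors into the noise in all but a small fraction of the rows, without changing the law of the noise. The upper bound then improves to $o(\|X-X_0\|)$. Consistency therefore forces $\psi$ to have zero derivative almost everywhere.

By approximation, $\Phi(V,MV)$ is then independent of $V$ for every $M$ with orthonormal columns. An argument with reflections shows that it is also independent of $M$, which is balance.

## 6 Relevant classical results

### 6.1 Angles and regression coefficients

We use [11, Theorem 8.3] in the following form. If $s=\|\sin\angle(V,V_0)\|<(1+\|X_0\|^2)^{-1/2}$, then $V$ has the same span as some $X_{\rm ext}$, and $\|X-X_0\|=O(s)$ as $s\to0$.

### 6.2 The Metropolis step

The following construction comes from [7].

**Lemma 6.1.** *Let $z$, $\xi$ and $U$ be independent, where $z$ has density $f$, $\xi$ is a uniform sign, and $U$ is uniform on $[0,1]$. Fix a vector $s$. Put $z'=z+\xi s$ if $Uf(z)\le f(z+\xi s)$, and otherwise reject the step and put $z'=z$. Then $z'$ has density $f$, and the rejection probability is $\frac12\int|f(x+s)-f(x)|\,dx$.*

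*Proof.* The density of $z'$ at $x$ is

$$\tfrac12\sum_\pm\bigl[\min\{f(x\mp s),f(x)\}+f(x)-\min\{f(x),f(x\pm s)\}\bigr]=f(x).$$

The rejection probability is $\frac12\sum_\pm\int(f(x)-f(x\pm s))_+\,dx$, which equals the stated value. ∎

### 6.3 Lipschitz functions on the rotation group

Locally Lipschitz functions are differentiable almost everywhere, by Rademacher's theorem. For $k>d$ and $G\in\mathbb R^{(k-d)\times d}$, put

$$\Omega_G=\begin{pmatrix}0&-G^\top\\G&0\end{pmatrix}.$$

**Lemma 6.2.** *Let $F(O,y)$ be locally Lipschitz, where $O\in SO(k)$ and $y$ ranges over an open Euclidean set. Suppose that, for every $G$, the derivative of $F(Oe^{t\Omega_G},y)$ at $t=0$ vanishes for almost all $(O,y)$. Then $F$ does not depend on $O$.*

*Proof.* By Fubini's theorem and invariance of Haar measure, for almost all $(O,y)$ this function of $t$ has zero derivative almost everywhere. It is therefore constant, and by continuity it is constant for all $(O,y)$.

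The matrices $e^{t\Omega_G}$ include all rotations of the coordinate planes $(i,j)$ with $i\le d<j$. Conjugation by quarter turns of these planes gives the rotations of the other coordinate planes. Hence these matrices generate $SO(k)$. ∎

## 7 Properties of the quotient norms

For a regular $N$, put $\nu(y)=N(ye_1^\top)$ and normalize so that (N2) holds and $\nu(\mathbf 1)=1$. By sign invariance and convexity, $\nu$ is monotone in the absolute values of the coordinates. By (N3),

$$\nu(\Delta u)\le L\|u\|N(\Delta),\qquad N(\Delta)\le L\sum_j\nu(\Delta e_j). \tag{8}$$

The value of $\nu$ on a zero–one vector depends only on the proportion of ones, and is nondecreasing in it. Let $\varphi(t)\le1$ be the supremum of these values over proportions at most $t$, and let $\varphi_0=\lim_{t\downarrow0}\varphi(t)$. Then

$$\nu(y)\ge\varphi_0\max_i|y_i|. \tag{9}$$

If $\Delta$ has at most $tm$ nonzero rows, each of length at most $R$, then

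$$N(\Delta)\le LpR\,\varphi(t). \tag{10}$$

**Lemma 7.1.** *Let $N$ be regular.*

1. *$\Phi(V,Y)$ is invariant under permutations, sign changes and replication of the rows of $Y$.*
2. *$|Q(X';C)-Q(X;C)|\le2L\|X'-X\|N(C)$.*
3. *If $\varphi_0=0$, then $\Phi(V,Y)=\Psi(V,\mu_Y)$, where $\mu_Y$ is the empirical law of the rows of $Y$. The function $\Psi$ is defined for all compactly supported laws and is unchanged by symmetrizing the law. It is jointly continuous, for weak convergence, on the laws supported in any fixed ball.*

*Proof.* 1. Only replication needs an argument. Replicating a feasible $\Delta$ gives $\Phi(V,Y^{[k]})\le\Phi(V,Y)$. Conversely, average a matrix feasible for $Y^{[k]}$ over the cyclic shifts of its $k$ blocks. The result is feasible, is a replication, and has no greater norm.

2. Let $\Delta$ be optimal for $X$, so that $N(\Delta)\le N(C)$. Put

$$M=\begin{pmatrix}0&X'-X\\0&0\end{pmatrix}.$$

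Since $(I+M)X'_{\rm ext}=X_{\rm ext}$, the matrix $\Delta-(C-\Delta)M$ is feasible for $X'$. Apply (N3), and then exchange $X$ and $X'$.

3. Suppose that the rows of $Y$ and $Y'$ have length at most $R$, and that their empirical laws are within Wasserstein-1 distance $\eta^2$. Replicate them to a common height $m$. By Birkhoff's theorem on doubly stochastic matrices, the rows can be matched with average distance at most $\eta^2$. At most $\eta m$ pairs then differ by more than $\eta$. By (10),

$$|\Phi(V,Y)-\Phi(V,Y')|\le N((Y-Y')V^\top)\le Lp\,(\eta+2R\varphi(\eta)).$$

Also, (3) gives $\Phi(V',Y)\le(1+L\|V-V'\|)\Phi(V,Y)$, and $\Phi(V,Y)\le LpR$. Thus $\Phi$ is uniformly continuous in $(V,\mu_Y)$. Empirical laws are dense, so it extends continuously. Invariance under symmetrization follows from part 1, applied to $\binom{Y}{-Y}$. ∎

**Proposition 7.2.** *Let $N$ be regular with $\varphi_0=0$, and let the design be bounded. Let the errors be i.i.d. with an even density $f$, with no covariance condition. Suppose that, for nonrandom $K$ and $\psi$ and for each $X$,*

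$$\limsup N(\widetilde C)\le K,\qquad Q(X;\widetilde C)\to\psi(X)\quad\text{almost surely}.$$

*Then $\psi$ is Lipschitz, and $N$ is biased at every $X_0$ where $\psi$ has a nonzero derivative.*

*Proof.* The Lipschitz property follows from Lemma 7.1(2).

Fix $X_1$ and put $t=\|X_1-X_0\|>0$. Since $(A_0,\ A_0X_1)$ annihilates $\binom{X_1}{-I}$,

$$Q(X_1;C)=Q(X_1;\widetilde C+S),\qquad S=(0,\ A_0(X_0-X_1)).$$

The rows $s_i$ of $S$ have length at most $\rho t$.

Multiply the rows by independent uniform signs $\xi_i$. This does not change $Q$, and the rows become $z_i+\xi_is_i$, where $z_i=\xi_i\tilde c_i$. As $f$ is even, the $z_i$ are i.i.d. with density $f$ and are independent of the signs.

Apply Lemma 6.1 independently in each row. The resulting matrices $Z'$ have the same joint law as the matrices $\widetilde C$. Put

$$\omega(h)=\sup_{\|s\|\le h}\int|f(x+s)-f(x)|\,dx.$$

This is positive for $h>0$ and tends to zero with $h$. Each step is rejected with probability at most $\omega(\rho t)/2$. By the strong law, the proportion of rejections is eventually at most $\omega(\rho t)$.

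The difference $z_i+\xi_is_i-z_i'$ is zero in accepted rows and has length at most $\rho t$ in rejected rows. Since $Q(X_1;\cdot)$ is a seminorm bounded by $N$, (10) gives

$$\limsup Q_*\le\limsup Q(X_1;C)\le\psi(X_1)+Lp\rho t\,\varphi(\omega(\rho t))$$

almost surely. The last term is $o(t)$ as $t\to0$.

Choose $X_1$ close to $X_0$, in a direction in which the derivative of $\psi$ is negative. Then $\limsup Q_*\le\psi(X_0)-2\delta$ for some $\delta>0$.

On the other hand, $Q(X_0;C)=Q(X_0;\widetilde C)\to\psi(X_0)$, and $\limsup N(C)\le K+Lp\rho(1+\|X_0\|)$. By Lemma 7.1(2), eventually $Q(X;C)\ge\psi(X_0)-\delta$ on a fixed ball about $X_0$. Hence $N$ is biased at $X_0$. ∎

**Lemma 7.3.** *Let $N$ be balanced. Write the singular value decomposition of $Y$ as $\sum_{j\le d}\sigma_jT_j$ with $T_j=u_jv_j^\top$. Put $J=\sum_jT_j$ and $\delta=1-\Phi(V,J-T_1)/\gamma_m$. Then $0\le\delta\le1$ and*

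$$\sigma_d+\delta(\sigma_1-\sigma_d)\le\Phi(V,Y)/\gamma_m\le\sigma_1 .$$

*Proof.* The matrix $Y$ is $\sigma_1$ times a convex combination of the frames $\sum_j\pm T_j$. This proves the upper bound, and hence $\delta\ge0$.

Take a linear functional $\ell\le\Phi(V,\cdot)/\gamma_m$ with $\ell(J)=1$. The upper bound gives $\ell(T_j)=1-\ell(J-T_j)\ge0$. Moreover, $\ell(T_1)\ge\delta$ and $\sum_j\ell(T_j)=1$. Therefore $\ell(Y)\ge\sigma_d+\delta(\sigma_1-\sigma_d)$. ∎

## 8 Appendix: Proofs

### 8.1 Proof of Theorem 4.1

Assume that, for the given design, $N$ is not biased for any $X_0$ and any of the error laws in the theorem. We show that $N$ is balanced.

*Step 1: $\varphi_0=0$.* Take $X_0=0$ and independent error coordinates. Let the first $p-1$ be uniform signs. Let the last take each of the values $\pm R$ with probability $1/(2R^2)$, and be zero otherwise.

Setting the first $d$ columns of $C$ to zero lowers its rank to at most $n$. By (8), $Q_*\le Ld(\rho+1)$.

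For $\|X\|\le1$, let $x$ be the last column of $X_{\rm ext}$. Then $\|x\|\le\sqrt2$, and every correction feasible for $X$ satisfies $\Delta x=Cx$. Once a value $\pm R$ has occurred, (8) and (9) give

$$Q(X;C)\ge\varphi_0(R-\rho-\sqrt n)/(\sqrt2L).$$

If $\varphi_0>0$ and $R$ is large, $N$ is biased at $0$. Hence $\varphi_0=0$.

*Step 2: independence of $V$.* Let $z$ be a bounded symmetric random vector in $\mathbb R^p$ with covariance $I$. We claim that $\Psi(V,\operatorname{law}(V^\top z))$ does not depend on $V$.

Suppose first that $z$ has a density, and use its law for the errors. Empirical laws converge weakly almost surely, so Lemma 7.1(3) and (10) verify the assumptions of Proposition 7.2. The Lipschitz function $\psi$ must have zero derivative almost everywhere, and so it is constant. This proves the claim on a dense set of frames, and continuity gives it for all frames.

In general, apply this to $\sqrt{1-t^2}\,z+t\zeta$, where $\zeta$ is independent of $z$ and uniform on $[-\sqrt3,\sqrt3]^p$. Then let $t\to0$.

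*Step 3: reflections.* Let $M\in\mathbb R^{m\times p}$ satisfy $M^\top M=I$. Apply Step 2 to a uniformly chosen row of $\sqrt m\binom{M}{-M}$. It shows that $\pi(M)=\Phi(V,MV)$ does not depend on $V$.

If $P$ is a hyperplane reflection of $\mathbb R^m$, then $PM-M$ has rank at most one. As $d\le p-1$, some frame $V$ satisfies $PMV=MV$. Hence $\pi(PM)=\pi(M)$. Reflections generate the orthogonal group, which acts transitively on the matrices $M$. Thus $\pi$ is constant.

Finally, given frames $V$ and $J$, extend both to $p$ orthonormal columns. This produces an $M$ with $MV=J$. So $N$ is balanced. ∎

### 8.2 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Let $V$ be a solution and $s=\|\sin\angle(V,V_0)\|$. By (4), (7) and Lemma 7.3,

$$m-\epsilon\lambda_m+\kappa(1-\epsilon)\lambda_ms^2\le\frac{\Phi(V,CV)^2}{\gamma_m^2}\le\frac{\Phi(V_0,CV_0)^2}{\gamma_m^2}\le m+\epsilon\lambda_m .$$

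This is the stated bound. Theorem 3.2 and Section 6.1 give the other conclusions. ∎

*Proof of Theorem 4.3.* Condition 3 implies 1, by (C1) with $r=2$. Condition 1 implies 2, by Theorem 4.1.

If $d=1$, balance means that $\Phi(v,Cv)=\gamma_m\|Cv\|$ for unit vectors $v$. This is the TLS criterion. So 2 implies 4, and 4 implies 3 by Theorem 3.1.

It remains to prove that a regular, balanced, uniformly convex $N$ is uniformly balanced. Use the notation of Lemma 7.3. By (8), $\Phi(V,T_1)\ge\nu(u_1)/L$.

Let $J^*$ be the block-diagonal $dm\times d$ frame with $u_1$ in each block. Replication, (8) and monotonicity of $\nu$ give

$$\gamma_m/\sqrt d=\gamma_{dm}\le N_{dm}((J^*,\ 0))\le Ld\,\nu(u_1).$$

Hence $\Phi(V,T_1)\ge\theta\gamma_m$, where $\theta=L^{-2}d^{-3/2}$.

Take optimal corrections $\Delta,\Delta'$ for the frames $J$ and $J-2T_1$. Both have norm $\gamma_m$, and $N(\Delta-\Delta')\ge2\theta\gamma_m$. Uniform convexity yields

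$$\Phi(V,J-T_1)\le N((\Delta+\Delta')/2)\le(1-\delta_0)\gamma_m,$$

with $\delta_0>0$ independent of $m,V,Y$. Lemma 7.3 and (5) give (4) with $\kappa=\delta_0^2$. Now apply Theorem 4.2. ∎

### 8.3 Proof of Theorem 4.4

In the models of this theorem, $\epsilon\to0$ almost surely and $\lambda_m=O(m)$. The inequalities (7) are unaffected by permuting variables.

*Sufficiency.* Fix $s>0$, and suppose that $\|\sin\angle(V,V_0)\|\ge s$. By (7), the matrix $Y=CV/\sqrt{m-\epsilon\lambda_m}$ eventually meets the constraints in Definition 2.2, with fixed $R$ and $t$. So, uniformly in such $V$,

$$\Phi(V,CV)\ge(1+\eta)\gamma_m\sqrt{m-\epsilon\lambda_m}$$

for some $\eta>0$. Since $Q_*\le\gamma_m\sqrt{m+\epsilon\lambda_m}$, an approximate solution eventually avoids these frames.

*Necessity.* Assume the stated property. By Section 8.1, $N$ is balanced and $\varphi_0=0$. Replication shows that $\gamma=\sqrt m\,\gamma_m$ does not depend on $m$.

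If strict balance fails for some $R,t$, there is a sequence of admissible triples $(m,V,Y)$ with $\Phi(V,Y)/\gamma_m\to1$. Their singular values lie in $[1,R]$. Fix $0<\tau\le t/(2R)$ with $R^2(2\tau+\tau^2)\le1$. In the notation of Lemma 7.3, put $\alpha=\tau/(\sigma_1-1)\le1/(2R)$. Then

$$Y':=J+\tau T_1=\alpha Y+(1-\alpha)Z,\qquad Z=T_1+\sum_{j\ge2}\frac{1-\alpha\sigma_j}{1-\alpha}T_j .$$

Since $\|Z\|\le1$, we have $\limsup\Phi(V,Y')/\gamma_m\le1$. The matrix $Y'$ is $Y$ multiplied on the right by a contraction, so its rows have length at most $R/\sqrt m$. Also, $Y'^\top Y'=I+ww^\top$ with $\|w\|^2=2\tau+\tau^2$.

Pass to a subsequence along which $V$, $w$ and the symmetrized empirical law of $\sqrt m\,Y'$ converge. Call the limits $V,w,\mu$. The law $\mu$ is symmetric, is supported in the ball of radius $R$, and has second moment $I+ww^\top$. By Lemma 7.1, $\Psi(V,\mu)\le\gamma$.

Let the $y_i$ be i.i.d. with law

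$$\Bigl(1+\frac{w^\top y}{1+\|w\|^2}\Bigr)\mu(dy).$$

This is a probability law with mean $w$, covariance $I$ and symmetrization $\mu$. Complete $V$ to an orthogonal matrix $(V,V_\perp)$, and take as observations

$$Vy_i+V_\perp(e_{j(i)}+\zeta_i).$$

Here $j(i)$ cycles through $1,\dots,n$, and the $\zeta_i$ consist of independent uniform signs, independent of the $y_i$.

The true points $Vw+V_\perp e_{j(i)}$ are periodic and span an $n$-dimensional subspace. The errors are i.i.d. and bounded, with covariance $I$. So the model is among those considered. As $w\ne0$, the spans of $V$ and $V_0$ differ.

However, $\Phi(V,CV)\to\Psi(V,\mu)\le\gamma$ almost surely, while $Q_*\ge\gamma_m\sqrt{m-\epsilon\lambda_m}\to\gamma$. The constant sequence $V$ is an approximate solution, which is a contradiction. ∎

### 8.4 Proof of Theorem 4.5

Assume 2. Interlacing gives $\sigma_j(CV)\ge\sigma_{n+j}(C)$, with equality for the last $d$ right singular vectors. Unitarily invariant norms are monotone in the singular values [8], so 1 follows.

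Assume 1. For $O=(V,V_\perp)\in SO(p)$, put $F(O,Y)=\Phi(V,Y)$. Let $(O,Y)$ be a point of differentiability. Choose an $m\times n$ matrix $W$ with orthonormal columns and $W^\top Y=0$.

For $\tau>\|Y\|$, the frame $V$ is a solution for $C=YV^\top+\tau WV_\perp^\top$. The frame $V_t$ formed by the first $d$ columns of $Oe^{t\Omega_G}$ satisfies

$$CV_t=Y+t\tau WG+O(t^2).$$

Differentiating $\Phi(V_t,CV_t)$ at its minimum gives

$$D_OF[O\Omega_G]+\tau\,D_YF[WG]=0.$$

This holds for all large $\tau$, so both terms vanish.

By Lemma 6.2, $F$ does not depend on $O$. Since $d<p$, every frame extends to an element of $SO(p)$. Thus $\Phi(V,Y)=\phi(Y)$ for one norm $\phi$. The identity $\Phi(VU,YU)=\Phi(V,Y)$, for orthogonal $U$, makes $\phi$ invariant on the right.

Every unit vector orthogonal to $\operatorname{span}Y$ is a column of some admissible $W$. The vanishing of the second term therefore shows that, for almost all $Y$, the columns of $\nabla\phi(Y)$ lie in $\operatorname{span}Y$.

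Now consider $\phi\bigl(P\binom T0\bigr)$ for $P\in SO(m)$ and invertible $d\times d$ matrices $T$. The map $(P,T)\mapsto P\binom T0$ is a submersion, so preimages of null sets are null. Its derivative in the direction $P\Omega_G$ is $P\binom0{GT}$, whose columns are orthogonal to those of $P\binom T0$. Lemma 6.2 shows that $\phi$ is invariant on the left under $SO(m)$, first on full-rank matrices and then everywhere by continuity.

Since $m>d$, each $Y$ is fixed by a reflection. The invariance thus extends to all orthogonal matrices. ∎

### 8.5 Proof of Theorem 4.6

Here $B$ is a standard Gaussian matrix independent of $A$. Hence $A^\top B=O_P(\sqrt m)$ and $B^\top B=mI+O_P(\sqrt m)$. Also,

$$\epsilon\le\|C^\top C-C_0^\top C_0-mI\|/\lambda_m=O_P(m^{-1/2}).$$

Theorem 4.2 and Section 6.1 give $\|\widehat X\|=O_P(m^{-1/4})$.

Put $\beta=\max_j\|Be_j\|^2$ and $\bar\beta=\|B\|_F^2/d$. By the central limit theorem, $g_m=(\beta-\bar\beta)/\sqrt m$ converges in law. The limit is almost surely positive because $d\ge2$.

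The corrections feasible for $X$ are

$$\Delta=(D,\ B-(A-D)X),\qquad D\in\mathbb R^{m\times n}.$$

Taking $X=0$ and $D=0$ gives $Q_*^2\le\beta$.

*An upper bound for $Q_*$.* Let $\Lambda=(\rho+2)^2$, so that $\|Ae_1\|^2\le\Lambda m$ with probability tending to one. Fix $\tau>0$ and take

$$t=\tau m^{-1/4},\qquad X=te_1\mathbf 1^\top,\qquad D=-\Lambda t\,B\mathbf 1e_1^\top .$$

The $j$th response column of $\Delta$ is $Be_j-tAe_1-\Lambda t^2B\mathbf 1$. Its squared length is

$$\|Be_j\|^2+t^2\|Ae_1\|^2-2\Lambda t^2m+O_P(m^{1/4}).$$

Moreover, $\|D\|_F^2/d=\Lambda^2\tau^2\sqrt m+O_P(1)$. Consequently, on the event $g_m\ge\Lambda^2\tau^2$,

$$Q_*^2\le\beta-\Lambda\tau^2\sqrt m+O_P(m^{1/4}). \tag{11}$$

*A lower bound for $Q_*$.* Let $D$ now belong to an optimal correction for $\widehat X$. Put

$$\theta=2\|\widehat X\|\bigl(\|A^\top B\|+\|B\|\|D\|_F\bigr).$$

The $j$th response column has squared length at least $\|Be_j\|^2-\theta$. Together with $Q_*^2\le\beta$, this gives

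$$Q_*^2\ge\beta-\theta,\qquad \|D\|_F^2\le d(\beta-\bar\beta+\theta).$$

Since $\theta=O_P(m^{1/4})(1+\|D\|_F)$, the second inequality yields $\|D\|_F=O_P(m^{1/4})$. Thus $\theta=\|\widehat X\|\,O_P(m^{3/4})$.

By (11) and the first inequality, $\theta\ge\Lambda\tau^2\sqrt m/2$ on the event $g_m\ge\Lambda^2\tau^2$, up to an event of vanishing probability. For small $\tau$, the lower limit of $\mathbb P(g_m\ge\Lambda^2\tau^2)$ is arbitrarily close to one. Hence $1/\|\widehat X\|=O_P(m^{1/4})$. ∎

### 8.6 Proofs for entrywise norms

*Proof of Theorem 4.7.* The norms $m^{-1/q}|\cdot|_q$ are regular with $\varphi_0=0$. Let $z$ be an error vector, and put $\mathcal L_X=\{(a,X^\top a):a\in\mathbb R^n\}$. The minimization defining $Q$ separates over rows. By the strong law, Proposition 7.2 applies with

$$\psi(X)^q=\mathbb E\operatorname{dist}_{\ell_q}(z,\mathcal L_X)^q.$$

A nonconstant Lipschitz function has a nonzero derivative on a set of positive measure. It suffices to prove that $\psi$ is not constant.

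If it were, dominated convergence would make this expectation the same for all $n$-dimensional subspaces. Consider the sum of $\operatorname{span}(e_3,\dots,e_{n+1})$ and a line in the $(e_1,e_2)$-plane. The two axes and the two diagonals give

$$\mathbb E|z_1|^q=\mathbb E|z_2|^q=2^{1-q}\mathbb E|z_1+z_2|^q=2^{1-q}\mathbb E|z_1-z_2|^q. \tag{12}$$

For $q>2$ we have Clarkson's inequality [2] in the form

$$|a+b|^q+|a-b|^q\le(2a^2+2b^2)^{q/2}\le2^{q-1}(|a|^q+|b|^q).$$

For $q<2$ both inequalities are reversed. In either case the second is strict unless $|a|=|b|$. So (12) forces $|z_1|=|z_2|$ almost surely, which is impossible for a law with a density. ∎

*Proof of Theorem 4.8.* 1. The matrix $\widetilde C$ is feasible in (2). An optimal $\Delta$ therefore satisfies $|\Delta|_\infty\le|\widetilde C|_\infty=O_P(m^{1/(2r)})$, by Markov's inequality and a union bound. For a unit vector $u$ in the kernel of $C-\Delta$,

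$$\sqrt{\lambda_m}\operatorname{dist}(u,\operatorname{span}V_0)\le\|C_0u\|=\|(\Delta-\widetilde C)u\|\le2\sqrt{mp}\,|\widetilde C|_\infty .$$

Now apply Section 6.1.

2. Take $X_0=0$ and $a_i^0=K'i^{1/(2r)}e_{j(i)}$, where $j(i)$ cycles through $1,\dots,n$. For large $K'$ the required bound on $\lambda_m$ holds.

Let the error coordinates be independent and symmetric, the first $p-1$ being uniform signs. For $R\ge1$, let the last have absolute value $Ri^{1/(2r)}$ with probability $1/(2R^2i)$. Otherwise give it the constant absolute value that makes its variance one; this value is at most $\sqrt2$. The moments of order $2r$ are then bounded.

Setting the first $d$ columns to zero gives $Q_*\le K'm^{1/(2r)}+1$. With probability at least $1-e^{-1/(4R^2)}$, a large error occurs at some index in $(m/2,m]$. On that event, applying a feasible correction to the last column of $X_{\rm ext}$ gives

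$$Q(X;C)\ge\frac{R(m/2)^{1/(2r)}-K'm^{1/(2r)}-\sqrt n}{\sqrt n+1}\qquad\text{for all }\|X\|\le1.$$

For large $R$ this exceeds $Q_*$.

3. Hölder's inequality in each row gives $\Phi(v,Cv)=|Cv|_\infty/|v|_1$; compare [9]. For fixed $v$, the strong law for Gaussian maxima and boundedness of the design give $|Cv|_\infty/\sqrt{2\log m}\to\|v\|$ almost surely. These functions are convex, so convergence on a countable dense set implies uniform convergence on the unit sphere.

All solutions therefore approach the maximizers of $|v|_1$ on that sphere, namely $p^{-1/2}(\pm1,\dots,\pm1)^\top$. Since $\widehat X_j=-v_j/v_p$, the claim follows. ∎

## 9 Conclusion

For regular norms, consistency without knowledge of the error law requires balance, and no bounded design is strong enough to remove this requirement. With one response, the TLS estimator is the only one that survives. With several responses, unitary invariance of the quotient norms characterizes the reproduction of TLS, while strict balance characterizes the consistency of all approximate solutions in bounded models.

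We have treated the identity error covariance; the singular covariances allowed in [11] are not covered. For $d\ge2$, we also leave open which norms that are strictly but not uniformly balanced satisfy Theorem 3.1 in full.
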